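# Black-Box Computation of Componentwise Accurate Search Directions for Linear Programming Problems: A Sharp Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a primal-dual interior point method, several algorithms compute the dual step $\Delta y$ with a normwise error bound that is independent of the weights. Hough obtained a stronger guarantee: each entry of $\Delta x$ and $\Delta s$ is accurate relative to the corresponding entry of $x$ and $s$. Her method, however, uses the orthogonal factors of one particular algorithm. We determine the cost of obtaining her guarantee from an arbitrary stable solver.

We consider deterministic methods that see the $m\times n$ constraint matrix $A$ only through solver calls, with any weights and right-hand sides, and through exact matrix-vector products. If $n\ge 2m$, a method that makes at most $m-\sqrt n$ products needs more than $\sqrt n/3$ solves in the worst case. Conversely, with exact arithmetic outside the solver, $O(\sqrt n)$ solves and products suffice at every approximately centered iterate. More generally, for $0<\alpha\le1$ and $2m\le n\le \alpha m^2/4$, a solver of accuracy $\epsilon$ yields componentwise error $O(\epsilon^\alpha)$ at a cost of $\Theta(\lceil\sqrt{\alpha n}\,\rceil)$ calls. The constants in the error bounds may depend on the dimensions, on $\alpha$, and on a known bound for $\|A\|$ and the condition measure $\chi_A$, but not on the weights.

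## Contents

1. Introduction
2. Computing with a Stable Solver
3. A Lower Bound on the Number of Solves
4. Attaining the Lower Bound
5. Related Work
6. Conclusions

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, and consider the linear program and its dual

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

At a strictly feasible point, a path-following method chooses a target $\bar\mu$ and solves the Newton equations

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad X\Delta s+S\Delta x=\bar\mu e-XSe. \tag{1}$$

Here $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and $e=(1,\dots,1)^T$. For a positive diagonal matrix $D$, write

$$y(A,D,v)=(ADA^T)^{-1}ADv$$

for the minimizer of $\|D^{1/2}(A^Ty-v)\|$. Then $\Delta y=y(A,XS^{-1},s-\bar\mu X^{-1}e)$.

The weights $XS^{-1}$ can be arbitrarily ill conditioned. Vavasis [17] calls a weighted least-squares solver *stable* if its output $\hat y$ satisfies

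$$\|\hat y-y(A,D,v)\|\le\epsilon\, f(A)\,\|v\|, \tag{2}$$

where $\epsilon$ is the unit roundoff and $f$ does not depend on $D$. Examples are the NSH method [17], the complete orthogonal decomposition (COD) of Hough and Vavasis [14], and, for layered weights, the iterative method MINRES-L of Bobrovnikova and Vavasis [5].

Hough [13] pointed out that (2) does not protect the small entries of $x$ and $s$ when $\Delta s$ and $\Delta x$ are recovered by substitution. She extended the COD algorithm and derived, near the central path, the bounds

$$\frac{|\Delta s_i-\Delta\hat s_i|}{s_i}\le\epsilon\, g(A),\qquad \frac{|\Delta x_i-\Delta\hat x_i|}{x_i}\le\epsilon\, g(A). \tag{3}$$

Her extension reads an orthogonal projection off the factors of the COD, which is a dense method. She closes by noting that the iterative solver had no comparable extension.

The most useful improvement of her result would therefore be a procedure that turns *any* solver satisfying (2) into one satisfying (3). Such a procedure could change the weights, split the right-hand side, and refine with exactly computed residuals. We show that, for deterministic procedures and $n\geq 2m$, the worst-case cost is $\Theta(\min\{m,\sqrt n\})$ solves and products. Products alone are of little help in the worst case: $m$ of them reveal $A$, but $m-\sqrt n$ of them still leave more than $\sqrt n/3$ solves to be done.

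The square root has a simple origin. Suppose the weights fall into $p$ widely separated layers. A method can treat the layers one at a time, using $p$ solves. It can also probe all layers at once, using as many solves as a layer has columns. Each approach costs $\sqrt n$ when there are $\sqrt n$ layers of equal size, and the lower bound says that no combination does essentially better.

The model and the precise statements appear in §2. The lower bound is proved in §3 and the matching upper bound in §4. Earlier work and the limits of the results are discussed in the last two sections.

## 2 Computing with a Stable Solver

All norms are Euclidean. For positive diagonal matrices $D$ and $\Sigma=\operatorname{diag}(\sigma_i)$, let

$$P_D=A^T(ADA^T)^{-1}AD,\qquad \Pi_\Sigma=\Sigma P_{\Sigma^2}\Sigma^{-1}.$$

Thus $\Pi_\Sigma$ is the orthogonal projector onto the range of $\Sigma A^T$. With $\Sigma=(XS^{-1})^{1/2}$ and $h=(XS)^{-1/2}(\bar\mu e-XSe)$, equations (1) give

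$$\frac{\Delta s_i}{s_i}=\frac{(\Pi_\Sigma h)_i}{\sqrt{x_is_i}},\qquad \frac{\Delta x_i}{x_i}=\frac{(h-\Pi_\Sigma h)_i}{\sqrt{x_is_i}}. \tag{4}$$

We use the following known bound, due to Dikin [11] and to Ben-Tal and Teboulle [2]; see also Forsgren [12].

**Theorem 1** *Let $\chi_A=\sup_D\|(ADA^T)^{-1}AD\|$, the supremum being over positive diagonal $D$. Then $\chi_A\le\max_B\|A_B^{-1}\|$, where $A_B$ ranges over the nonsingular $m\times m$ submatrices of $A$.*

Let $\mathcal A_K$ be the set of $m\times n$ matrices of rank $m$ with $\|A\|\le K$ and $\chi_A\le K$. On this set $1\le\|P_D\|\le K^2$. We allow $f$ and $g$ to be any functions that are bounded on each $\mathcal A_K$, and we absorb $f$ into $\epsilon$.

**Definition 1** *A method is a deterministic procedure that is given $m,n,K$, a number $\epsilon\in(0,1)$, and an input $(x,s,\mu,\bar\mu)$ with*

$$x,s>0,\qquad \mu/2\le x_is_i\le2\mu,\qquad 0\le\bar\mu\le\mu .$$

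*It may do any amount of exact computation. It learns about $A\in\mathcal A_K$ only through two kinds of adaptively chosen calls:*

- *A solve specifies a positive diagonal $D$ and a vector $v$. It returns some $\hat y$ with $\|\hat y-y(A,D,v)\|\le\epsilon\|v\|$.*
- *A product specifies a vector $z$. It returns $Az$ or $A^Tz$, as requested, exactly.*

*The error of the output is the largest of the left-hand sides in (3). The method has order $\alpha$ if for every $K$ there is a $C$ such that the error is at most $C\epsilon^\alpha$ for all $\epsilon$, all $A\in\mathcal A_K$, all inputs, and all valid answers.*

The bound (3) corresponds to order 1. Supplying $b$, $c$ and $y$ as well would amount to two more products, since $b=Ax$ and $c=A^Ty+s$.

**Theorem 2** *Let $k,j\ge0$ and $p\ge1$ be integers with*

$$k+j+p\le m,\qquad p(k+1)\le n-m. \tag{5}$$

*There are positive numbers $K_0,c_0,\epsilon_0$, depending only on $m,n,k,j,p$, with the following property. Let $K\ge K_0$ and $\epsilon\le\epsilon_0$. For every method that makes at most $k$ solves and $j$ products, there are a matrix in $\mathcal A_{K_0}$, an input with $XSe=e$ and $\bar\mu=0$, and valid answers for which the error is at least $c_0\epsilon^{k/p}$. This holds even if only $\Delta s$, or only $\Delta x$, is required.*

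For example, if $m=1000$ and $n=2000$, then ten solves and 900 exact products cannot give an order above $1/9$.

**Theorem 3** *For every $\alpha\in(0,1]$ there is a method of order $\alpha$ that makes at most $102\lceil\sqrt{\alpha n}\,\rceil$ solves and the same number of products.*

Together these theorems determine the cost.

**Corollary 1** *Let $0<\alpha\le1$. A method of order $\alpha$ that makes at most $k$ solves and at most $j<m$ products has*

$$k>\min\left\{\tfrac13\alpha(m-j),\ \tfrac12\sqrt{\alpha(n-m)}\right\}. \tag{6}$$

*In particular, the following hold when $n\ge2m$, with absolute constants in the $\Theta$-notation.*

*(a) If $j\le m-\sqrt{n/\alpha}$, then $k>\frac13\sqrt{\alpha n}$.*

*(b) If $n\le\alpha m^2/4$, the least total number of calls for order $\alpha$ is $\Theta(\lceil\sqrt{\alpha n}\,\rceil)$.*

*(c) The least total number of calls for order 1 is $\Theta(\min\{m,\sqrt n\})$.*

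**Proof:** Theorem 2 with $p=1$ excludes $k=0$. For $k\ge1$, take $p=\lfloor k/\alpha\rfloor+1\le2k/\alpha$. Since $k/p<\alpha$, one of the inequalities (5) must fail. Hence $3k/\alpha>m-j$ or $4k^2/\alpha>n-m$, which is (6). Part (a) follows because $n-m\ge n/2$.

For the lower bounds in (b) and (c), either $j>m/2$, or (6) applies with $m-j\ge m/2$. The upper bounds follow from Theorem 3 and the fact that $m$ products reveal $A$. $\square$

## 3 A Lower Bound on the Number of Solves

To prove Theorem 2, we construct two matrices for which the same answers are valid but whose search directions differ. In this section, constants depend only on $m,n,k,j,p$.

### 3.1 The Test Matrices

Put $r=m-p$, so that $r\ge k+j$. By (5), the columns can be divided into consecutive sets $I_0,I_1,\dots,I_p$ with $|I_0|=r$ and $|I_\ell|\ge k+2$ for $\ell\ge1$. Let $\mathcal T$ be the linear space of staircase matrices

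$$T=\begin{bmatrix}T_0&*&*&\cdots&*\\ &a_1^T&*&\cdots&*\\ &&a_2^T&\cdots&*\\ &&&\ddots&\vdots\\ &&&&a_p^T\end{bmatrix},\qquad T_0\in\mathbb R^{r\times r},\quad a_\ell\in\mathbb R^{I_\ell}.$$

Blank blocks are zero, and all other entries are free. Choose $T^*\in\mathcal T$ with three properties:

- every $a_\ell$ is positive;
- $T_0$ is nonsingular;
- every $m\times m$ minor that is not identically zero on $\mathcal T$ is nonzero.

A generic matrix with positive free entries will do. Choose $\delta\in(0,\frac12]$ so that these properties hold for all $T\in\mathcal T$ with $\|T-T^*\|\le\delta$, and let

$$\mathcal U=\{GT:\ G\in\mathbb R^{m\times m},\ \|G-I\|\le\delta,\ T\in\mathcal T,\ \|T-T^*\|\le\delta\}.$$

This set is compact. Its members have rank $m$, and their nonsingular $m\times m$ submatrices occupy the same sets of columns. By Theorem 1, $\mathcal U\subseteq\mathcal A_{K_0}$ for some constant $K_0$.

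Let $\theta=\epsilon^{1+k/p}$, and let $\Sigma$ have the entry $\theta^\ell$ on $I_\ell$. The input is

$$x=\Sigma e,\qquad s=\Sigma^{-1}e,\qquad \mu=1,\qquad \bar\mu=0.$$

By (4), $S^{-1}\Delta s=-\Pi_\Sigma e$ and $X^{-1}\Delta x=\Pi_\Sigma e-e$.

For $A=GT$, the projector $\Pi_\Sigma$ does not depend on $G$. Dividing column $r+\ell$ of $\Sigma T^T$ by $\theta^\ell$, for each $\ell$, preserves its range and produces

$$\operatorname{diag}(T_0^T,a_1,\dots,a_p)+O(\theta).$$

The smallest singular value of the first term is bounded below by compactness. Therefore, for small $\epsilon$ and uniformly on $\mathcal U$,

$$(\Pi_\Sigma e)_{I_\ell}=\psi(a_\ell)+O(\theta),\qquad \psi(a)=\frac{a^Te}{\|a\|^2}\,a. \tag{7}$$

Notice that $\|\psi(a)\|\ge1$ when $a$ is positive. It remains to show that the calls leave the direction of some $a_\ell$ uncertain.

### 3.2 Answering the Calls

The adversary maintains $A=GT$, starting from $G=I$ and $T=T^*$. It also keeps lists of *left vectors* $y\in\mathbb R^m$, *right vectors* $\xi\in\mathbb R^n$, and *null vectors* $q\in\mathbb R^n$. Put

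$$\rho=\frac{\delta}{2m},\qquad \epsilon_1=\frac{\epsilon}{2K_0^2}.$$

Before each call, the adversary chooses a unit vector $\zeta\in\mathbb R^m$ that is supported on the first $r$ coordinates and is orthogonal to $G^Ty$ and $T\xi$ for all left and right vectors listed so far. Each call lists at most one left or right vector. There are thus fewer than $k+j\le r$ conditions, so $\zeta$ exists.

**Algorithm: Adversary**

**Product $A^Tz$:** If $z$ is outside the span of the left vectors, let $y$ be its normalized component orthogonal to that span. Replace $G$ by $G\pm\rho\,y\zeta^T$, with the sign chosen so that afterward $|\zeta^TG^Ty|\ge\rho$, and list $y$. In either case, answer using the current $A$.

**Product $Az$:** If $z$ is outside the span of the right and null vectors, let $\xi$ be its normalized component orthogonal to that span. Replace $T$ by $T\pm\rho\,\zeta\xi^T$, with the sign chosen so that afterward $|\zeta^TT\xi|\ge\rho$, and list $\xi$. In either case, answer using the current $A$.

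**Solve $(D,v)$:** If $v=0$, answer 0. Otherwise we may assume $\|v\|=1$, by scaling the answer. Let

$$y^*=y(A,D,v),\qquad q=D(v-A^Ty^*),\qquad y=y^*\pm\epsilon_1G^{-T}\zeta,$$

with the sign chosen so that $|\zeta^TG^Ty|\ge\epsilon_1$. List $y$ as a left vector and $q$ as a null vector, and answer $y$.

The normal equations give $Aq=0$, and so $Tq=0$, when $q$ is listed. Updates of $T$ touch only its first $r$ rows, so $T$ stays in $\mathcal T$. Each of $G$ and $T$ moves by at most $j\rho\le\delta/2$ in total.

Once a vector has been listed, the quantities $G^Ty$, $A^Ty$, $T\xi$, $A\xi$ and $Tq$ never change. To see this, consider the two updates.

- An update of $G$ fixes the earlier $G^Ty$, because the new left vector is orthogonal to the earlier ones. It fixes $A\xi$ because $\zeta\perp T\xi$.
- An update of $T$ fixes the earlier $T\xi$ and $Tq$, because the new right vector is orthogonal to the earlier right and null vectors. It fixes $A^Ty$ because $\zeta\perp G^Ty$.

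From now on, $A=GT$ denotes the final matrix.

**Lemma 1** *Suppose $A'\in\mathcal U$ satisfies $A'^Ty=A^Ty$, $A'\xi=A\xi$ and $A'q=0$ for all listed vectors. Then every answer is valid for $A'$. In particular, every answer is valid for $A$.*

**Proof:** The argument of each product lies in the span of the corresponding vectors listed by the end of that call. These answers are therefore exact for $A'$.

Now consider a solve, and let $\tilde A$ be the matrix at that time. Put $v'=v+\tilde A^T(y-y^*)$. Since $A'^Ty=\tilde A^Ty$,

$$A'D(v'-A'^Ty)=A'D(v-\tilde A^Ty^*)=A'q=0 .$$

Thus $y=y(A',D,v')$. Since $\|y-y^*\|\le2\epsilon_1$,

$$\|y-y(A',D,v)\|\le K_0\|v'-v\|\le 2K_0^2\epsilon_1=\epsilon .\qquad\square$$

### 3.3 A Second Matrix

Let $Y$ have the columns $G^Ty$, and let $H$ have the columns $T\xi$, in the order of listing. These columns have norm $O(1)$. Let $Y_\ell$ consist of the first $r+\ell$ rows of $Y$, and put $M_\ell=Y_\ell^TY_\ell$. Empty determinants are taken to be 1.

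**Lemma 2** *We have $\det M_0\ge\rho^{2j}\epsilon_1^{2k}$ and $\det(H^TH)\ge\rho^{2j}$.*

**Proof:** Let $Z$ have as its columns the first $r$ coordinates of the vectors $\zeta$ that were used when the left vectors were listed. By the choice of $\zeta$, the matrix $Z^TY_0$ is triangular. A diagonal entry has magnitude at least $\rho$ if it comes from a product, and at least $\epsilon_1$ if it comes from a solve. Hence $|\det(Z^TY_0)|\ge\rho^j\epsilon_1^k$.

The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$\det(Z^TY_0)^2\le\det(Z^TZ)\det M_0,$$

and $\det(Z^TZ)\le1$ by Hadamard's inequality. The same argument applies to $H$. $\square$

Thus each solve costs one factor of $\epsilon$ in volume, while a product costs only a constant factor. We now spread this loss over the $p$ layers.

**Proof of Theorem 2:** We choose three vectors $u$, $w$ and $\phi$.

Since $\det M_p=O(1)$, Lemma 2 gives

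$$\prod_{\ell=1}^p\frac{\det M_\ell}{\det M_{\ell-1}}=O(\epsilon^{-2k}).$$

Fix an $\ell$ whose factor is $O(\epsilon^{-2k/p})$, and let $\eta^T$ be the last row of $Y_\ell$. Define

$$\tilde u=\begin{bmatrix}-Y_{\ell-1}M_{\ell-1}^{-1}\eta\\ 1\\ 0\end{bmatrix}\in\mathbb R^m,$$

with the 1 in position $r+\ell$. Then $Y^T\tilde u=0$, and

$$\|\tilde u\|^2=1+\eta^TM_{\ell-1}^{-1}\eta=\frac{\det M_\ell}{\det M_{\ell-1}}.$$

So the unit vector $u=\tilde u/\|\tilde u\|$ is supported on the first $r+\ell$ coordinates and satisfies, for a constant $c_1>0$,

$$Y^Tu=0,\qquad u_{r+\ell}\ge c_1\epsilon^{k/p}. \tag{8}$$

Next, let $w\in\mathbb R^n$ be a unit vector supported on $I_\ell$ that is orthogonal to $a_\ell$ and to all null vectors. It exists because there are at most $k$ null vectors and $|I_\ell|\ge k+2$.

Finally, Lemma 2 and the bound on the columns of $H$ show that the smallest singular value of $H$ is bounded below by a constant. Hence there is a $\phi\in\mathbb R^m$, of norm at most a constant $\Phi$, such that

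$$\phi^TT\xi=w^T\xi\quad\text{for every right vector }\xi. \tag{9}$$

Put $t=\delta/(4+4\Phi)$ and $t'=t/(1-t\phi^Tu)$, so that $t/2\le t'\le2t$. Define

$$G'=G(I-t\,u\phi^T),\qquad T'=T+t'uw^T .$$

The supports of $u$ and $w$ ensure that $T'\in\mathcal T$. Also, $\|G'-G\|$ and $\|T'-T\|$ are at most $\delta/2$. Hence $A'=G'T'$ belongs to $\mathcal U$. Multiplying out gives

$$A'=A+t\,Gu\,(w-T^T\phi)^T .$$

By (8), $Gu$ is orthogonal to every left vector. The vector $w-T^T\phi$ is orthogonal to every right vector by (9), and to every null vector because $w^Tq=0$ and $Tq=0$. By Lemma 1, the same answers are valid for $A$ and for $A'$. The method, being deterministic, returns the same output for both.

On the other hand, the $\ell$th diagonal block of $T'$ is

$$a_\ell'=a_\ell+t'u_{r+\ell}\,w,\qquad w\perp a_\ell .$$

The sine of the angle between $a_\ell$ and $a_\ell'$ is $t'u_{r+\ell}/\|a'_\ell\|$, which is at least $c_2\epsilon^{k/p}$ for a constant $c_2>0$. The vectors $\psi(a_\ell)$ and $\psi(a'_\ell)$ point in these two directions, and $\|\psi(a_\ell)\|\ge1$. Hence

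$$\|\psi(a_\ell)-\psi(a_\ell')\|\ge c_2\epsilon^{k/p}.$$

The remainder in (7) is $O(\epsilon^{1+k/p})$. For small $\epsilon$, some entry of $\Pi_\Sigma e$ therefore differs between $A$ and $A'$ by at least $c_2\epsilon^{k/p}/(2\sqrt n)$. The same is true of $S^{-1}\Delta s$ and of $X^{-1}\Delta x$. For each of these two vectors, the common output misses by at least half this amount on one of the two matrices. $\square$

## 4 Attaining the Lower Bound

We now prove Theorem 3. In this section, constants depend only on $m,n,K,\alpha$. For the inputs of Definition 1,

$$\|h\|\le\sqrt{2n\mu},\qquad \sqrt{x_is_i}\ge\sqrt{\mu/2}.$$

By (4), it is therefore enough to compute $\Pi h$, where $\Pi=\Pi_\Sigma$, with error $O(\epsilon^\alpha)$ whenever $\|h\|\le1$. We may assume that $\epsilon$ is below a constant, since the output zero has error $O(1)$.

One solve followed by one product yields a vector

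$$z=P_Dv+O(\epsilon)\|v\|,\qquad z\in\operatorname{range}(A^T).$$

We call this an *evaluation* of $P_Dv$, and we count evaluations.

Two simple facts will be used repeatedly. First, $DP_D$ is symmetric and $\|P_D\|\le K^2$. It follows that

$$|(P_D)_{il}|\le K^2\min\Big\{1,\frac{d_l}{d_i}\Big\},\qquad |(\Pi_\Sigma)_{il}|\le K^2\min\Big\{\frac{\sigma_i}{\sigma_l},\frac{\sigma_l}{\sigma_i}\Big\}. \tag{10}$$

Second, the projector $P_\Sigma$, whose weights are the *square roots* of the usual ones, has the same kernel $\ker(A\Sigma)$ as $\Pi_\Sigma$. Therefore

$$\Pi_\Sigma(I-P_\Sigma)=0,\qquad P_\Sigma(I-\Pi_\Sigma)=0. \tag{11}$$

### 4.1 Separating the Weights

Fix $\tau\in[\epsilon,1)$. For each integer $a$, define a *window* and its surrounding *block*:

$$W_a=\{i:\ \tau^{a+1}<\sigma_i\le\tau^a\},\qquad J_a=W_{a-1}\cup W_a\cup W_{a+1}.$$

Weights outside a block have little influence on its middle window.

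**Lemma 3** *Let $h$ be supported on $W_a$, with $\|h\|\le1$. Suppose that $\Sigma'$ agrees with $\Sigma$ on $J_a$, that $\sigma_i'\ge\tau^{a-1}$ whenever $\sigma_i>\tau^{a-1}$, and that $\sigma_i'\le\tau^{a+2}$ whenever $\sigma_i\le\tau^{a+2}$. Then $\Pi_{\Sigma'}h=\Pi_\Sigma h+O(\tau)$.*

**Proof:** Change the weights outside $J_a$ one at a time, and let $\Pi$ denote the varying projector. With $E=e_ie_i^T$, where $e_i$ is the $i$th coordinate vector,

$$\sigma_i\frac{\partial\Pi}{\partial\sigma_i}=(I-\Pi)E\Pi+\Pi E(I-\Pi).$$

Since $h_i=0$, applying this to $h$ gives $(I-2\Pi)e_i(\Pi h)_i$. This vector has norm $|(\Pi h)_i|$.

By (10), that norm is $O(\tau^a/\sigma_i)$ when $\sigma_i\ge\tau^{a-1}$, and $O(\sigma_i/\tau^{a+1})$ when $\sigma_i\le\tau^{a+2}$. Integrating against $d\sigma_i/\sigma_i$ over either range gives $O(\tau)$. $\square$

Split $h$ into three parts according to the residue of the window index modulo 3, and treat each part separately. The blocks $J_a$ in one residue class partition $\{1,\dots,n\}$. Number the nonempty ones $B_1,B_2,\dots$ in order of decreasing weight. Let $h_t$ be the part of $h$ in the middle window of $B_t$. We identify vectors on $B_t$ with their extensions by zero.

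Let $\Sigma'$ equal $\epsilon^t\Sigma$ on $B_t$, and put $\Pi'=\Pi_{\Sigma'}$. By (10), the off-diagonal blocks of $\Pi'$ are $O(\epsilon)$. Multiplying all weights by a scalar does not change the projector, so Lemma 3 applied to $\epsilon^{-t}\Sigma'$ gives

$$\Pi h_t=\Pi'_{tt}h_t+O(\tau). \tag{12}$$

For an integer $\beta$ to be chosen, call $B_t$ *small* if $|B_t|\le\beta$ and *large* otherwise. There are at most $n/\beta$ large blocks in each class.

### 4.2 Small Blocks

All small blocks can be probed together.

**Lemma 4** *With $\beta$ evaluations, one can compute $\Pi'_{tt}+O(\epsilon)$ for every small block $B_t$.*

**Proof:** Let $R=I-P_{\Sigma'}$ and $\gamma=1/(5K^2)$. Let $V\in\mathbb R^{n\times\beta}$ have the block row $\gamma^{-t}[\,I\ \ 0\,]$ on each small $B_t$, and zeros on the large blocks. Since $\|V\|=O(1)$, we obtain $RV+O(\epsilon)$ from $\beta$ evaluations.

Fix a small block $B_t$. Let $N$ be $\gamma^t$ times the square part of the result that lies in the rows $B_t$ and the first $|B_t|$ columns. The blocks $R_{tt'}$ with $t'>t$ are $O(\epsilon)$ by (10), and those with $t'<t$ have norm at most $K^2$. Hence

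$$N=R_{tt}+F+O(\epsilon),\qquad \|F\|\le K^2(\gamma+\gamma^2+\cdots)\le\tfrac14 .$$

The matrix $\Pi'_{tt}$ is symmetric and idempotent up to $O(\epsilon^2)$. So $I-\Pi'_{tt}=Q+O(\epsilon)$ for some orthogonal projector $Q$.

By (11), $\Pi'RV=0$ and $R(I-\Pi')=I-\Pi'$. Take block row $t$ of the first identity and block $(t,t)$ of the second. Since the off-diagonal blocks of $\Pi'$ are $O(\epsilon)$, we get

$$N=QN+O(\epsilon),\qquad R_{tt}Q=Q+O(\epsilon).$$

Thus $QNQ=Q+QFQ+O(\epsilon)$. For small $\epsilon$, it follows that $QN$ has the same range as $Q$ and that its nonzero singular values are at least $2/3$.

Now form the orthogonal projector onto the left singular vectors of $N$ whose singular values exceed $1/2$. A spectral projector of a symmetric matrix changes by $O(\epsilon)$ under an $O(\epsilon)$ symmetric perturbation when the spectral gap is fixed [9]. Applied to $NN^T=(QN)(QN)^T+O(\epsilon)$, this shows that our projector is $Q+O(\epsilon)$. Subtracting it from $I$ gives the result. $\square$

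### 4.3 Large Blocks

Several blocks of any size can share the digits of one solve.

**Lemma 5** *Let $\tau=\epsilon^{1/(4\nu)}$ for an integer $\nu\ge1$. One evaluation gives $\Pi'_{tt}h_t+O(\tau)$ for any chosen set of at most $\nu$ blocks.*

**Proof:** Let $\Sigma_t$ be the restriction of $\Sigma$ to $B_t$, divided by its smallest entry. Its diagonal entries lie in $[1,\tau^{-3}]$. With $P=P_{\Sigma'^2}$, we have $\Pi'_{tt}=\Sigma_tP_{tt}\Sigma_t^{-1}$.

Let the chosen blocks be $t_1<t_2<\cdots$, and evaluate $Pv$ for

$$v=\sum_i\tau^{4(\nu-i)}\,\Sigma_{t_i}^{-1}h_{t_i}.$$

Consider block $t=t_i$ of the result $z$. Earlier terms of $v$ contribute $O(\tau^{4(\nu-i)+4})$. Later terms contribute $O(\epsilon^2)$ by (10). The evaluation error is $O(\epsilon)$, and $\epsilon=\tau^{4\nu}\le\tau^{4(\nu-i)+4}$. Therefore

$$\tau^{-4(\nu-i)}z_{B_t}=P_{tt}\Sigma_t^{-1}h_t+O(\tau^4).$$

Multiplying by $\Sigma_t$ completes the proof. $\square$

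**Proof of Theorem 3 for $\alpha\le1/4$:** Take

$$\nu=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha),\qquad \tau=\epsilon^{1/(4\nu)}\le\epsilon^\alpha,\qquad \beta=\lceil\sqrt{n/\nu}\,\rceil .$$

In each class, use Lemma 4 for the small blocks and Lemma 5 for the large ones. This takes at most $\beta+\lceil n/(\beta\nu)\rceil\le2\beta$ evaluations per class. By (12), the results sum to $\Pi h+O(\tau)$. The total number of evaluations is at most $6\beta\le18\lceil\sqrt{\alpha n}\,\rceil$. $\square$

### 4.4 Full Accuracy

To reach order 1, we add a refinement step for weights of limited range.

**Lemma 6** *If $\max_i\sigma_i/\min_i\sigma_i\le\epsilon^{-3}$, then 72 evaluations give $\Pi h+O(\epsilon)\|h\|$.*

**Proof:** Scale so that $1\le\sigma_i\le\epsilon^{-3}$ and $\|h\|=1$. Put $D=\Sigma^2$ and $\tau=\epsilon^{1/4}$. One round consists of the following 18 evaluations.

**Step 1:** At most 13 windows are nonempty. Apply (12) and Lemma 5, with $\nu=1$, to each of them. Summing gives $w_0=\Pi h+O(\tau)$.

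**Step 2:** For $i=1,2,3,4$, let $z_i$ be an evaluation of $P_D\Sigma^{-1}w_{i-1}$. Obtain $w_i$ from $w_{i-1}-\Sigma z_i$ by setting to zero every entry $l$ with $\sigma_l\le\tau\epsilon^{-i}$. Put $\omega=\Sigma(z_1+z_2+z_3+z_4)$.

**Step 3:** Let $h'$ be an evaluation of $P_\Sigma(h-\omega)$.

We claim that

$$(I-\Pi)w_i=O(\tau),\qquad \Sigma^{-1}w_i=O(\epsilon^i). \tag{13}$$

This is clear for $i=0$. If it holds for $i-1$, the error $f_i$ in $z_i$ is $O(\epsilon^i)$, and

$$w_{i-1}-\Sigma z_i=(I-\Pi)w_{i-1}-\Sigma f_i .$$

Entry $l$ of this vector is $O(\tau+\sigma_l\epsilon^i)$. The discarded entries are therefore $O(\tau)$, and the retained ones are $O(\sigma_l\epsilon^i)$. Since $z_i\in\operatorname{range}(A^T)$, we also have $(I-\Pi)\Sigma z_i=0$. This proves (13) for $i$.

Because $\tau\epsilon^{-4}\ge\epsilon^{-3}$, we have $w_4=0$. So $w_0-\omega$ is the sum of the discarded parts, and

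$$\omega=\Pi h+O(\tau),\qquad \Pi\omega=\omega .$$

The two identities in (11) now give

$$\Pi h'=\Pi h-\omega+O(\epsilon),\qquad h'=P_\Sigma(\Pi h-\omega)+O(\epsilon)=O(\tau).$$

Thus one round reduces the computation of $\Pi h$ to that of $\Pi h'$, where $\|h'\|=O(\tau)\|h\|$, at the price of an error $O(\epsilon)\|h\|$. After four rounds the remainder is $O(\tau^4)=O(\epsilon)$ and can be dropped. $\square$

**Proof of Theorem 3 for $\alpha>1/4$:** Take $\tau=\epsilon$ and $\beta=\lceil\sqrt{72n}\,\rceil$. Treat the small blocks by (12) and Lemma 4.

For a large block $B_t=J_a$, clip every $\sigma_i$ to the interval $[\epsilon^{a+2},\epsilon^{a-1}]$. By Lemma 3, this changes $\Pi h_t$ by $O(\epsilon)$. Lemma 6 applies to the clipped weights.

Summing gives $\Pi h+O(\epsilon)$. The number of evaluations is at most

$$3\left(\beta+\frac{72n}{\beta}\right)\le6\beta\le102\lceil\sqrt{\alpha n}\,\rceil .\qquad\square$$

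## 5 Related Work

The closest work is Hough's report [13], which supplies both the requirement (3) and the reduction (4) to an orthogonal projection. Her two-variable example shows that one particular way of using a stable $\Delta y$ fails. Theorem 2 covers every deterministic way of using the solver and quantifies the loss. We know of no earlier lower bound for passing from (2) to (3).

Other studies of accuracy in this setting analyze specific algorithms or perturbations. S. Wright [20] treats modified Cholesky factorizations in interior point methods. Wei [19] shows that stiffly weighted problems are stable precisely under perturbations that preserve certain ranks. The two matrices in §3 have the same rank on every set of columns, so our obstruction is of a different kind. Refinement on the augmented system, due to Björck [4] and adapted to weighted problems by Carson and Oktay [7], works with a factorization of the matrix and so lies outside Definition 1.

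Lower bounds for matrix-vector algorithms go back to Nemirovski and Yudin [16], from whom we take the idea of an adversary that chooses the matrix as the calls arrive. Braverman, Hazan, Simchowitz, and Woodworth [6] and Dereziński, Epperly, and Meyer [10] prove such bounds for linear systems, and theirs also cover randomized methods. Those models allow only products. Ours also allows a call that solves an arbitrarily ill-conditioned weighted problem, and the obstruction is the form of that call's error.

Several ingredients of the proofs are borrowed:

- Layered limits such as (7), and estimates like (10), are familiar from Vavasis and Ye [18] and from the block triangular analysis of Kitahara and Tsuchiya [15].
- The telescoping product of determinants in §3.3 is the potential argument used for linear bandits [1].
- Probing many blocks with the same vectors goes back to Curtis, Powell, and Reid [8].
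- Placing several results at different magnitudes in one computation resembles the approximate algorithms of Bini, Lotti, and Romani [3].

## 6 Conclusions

The extended COD algorithm obtains componentwise accuracy from a single decomposition because it has access to the orthogonal factor. We have shown that this access cannot be replaced cheaply by the stability property (2). When $n\ge2m$, a deterministic method that relies only on (2) and on products needs on the order of $\min\{m,\sqrt n\}$ calls in the worst case, and that many suffice. In particular, an extension of an iterative solver that attains (3) with a bounded number of solves and products must use something about that solver beyond (2).

The results have definite limits. They concern the exponent of $\epsilon$ as $\epsilon\to0$ with the dimensions fixed. We do not prove polynomial bounds on $K_0$ or $1/c_0$, and the test matrices are dense, so the lower bound makes no claim about special classes such as network matrices. The method of §4 assumes exact arithmetic outside the solver and has a large error constant. Its purpose is to show that the lower bound is sharp, and it has not been tested numerically.

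Two extensions remain open. One is to randomized methods that may fail with small probability. The other is to methods that also have a stable solver for the weighted minimum-norm problem $b\mapsto DA^T(ADA^T)^{-1}b$.
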